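# A Short Proof of Feedback Stability via Dissipativity with Dynamic Supply Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khong, Chen and Lanzon showed that a well-posed feedback loop of two nonlinear systems with complementary dynamic supply rates is Lyapunov stable when the total storage has class $\mathcal K$ bounds. The loop is asymptotically stable if, in addition, suitable strictness and detectability conditions hold. When the bounds involve the auxiliary state, its initial value is understood to vanish with that of the loop. We give one short, self-contained proof of these results, local and global, for both types of storage bound and all five strictness conditions. It consists of a comparison with the initial storage and one application of the Arzelà–Ascoli theorem. The storage need not be continuous or nonincreasing along trajectories, and closed-loop solutions need not be unique.

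*Key words:* Dissipativity, dynamic supply rates, feedback stability, zero-state detectability.

## 1 Introduction

Dissipativity theory, which goes back to [Willems, 1972], deduces the stability of an interconnection from energy balances for its components. For static supply rates the method is classical. The supply rates cancel around the loop, the sum of the storage functions is a Lyapunov function, and an invariance principle turns detectability into convergence [Hill and Moylan, 1977; van der Schaft, 2017].

Supply rates with memory give less conservative tests. Quadratic forms in filtered signals are treated in [Chellaboina et al., 2005; Scherer, 2022]. Quadratic differential forms are treated in [Willems and Trentelman, 1998] and, for interconnections of linear behaviours, in [Repášová and van Waarde, 2026]. The framework of [Khong et al., 2025], abbreviated below to [KCL], allows any causal time-invariant operator as the supply rate, and lets each storage function depend on the state of its own auxiliary system. Its central result is the asymptotic stability theorem [KCL, Th. 20]. The proof there follows the classical method, with a separate argument for each of two assumptions on the storage. One argument relies on partial stability theory and the other on LaSalle's principle.

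In this paper we prove that theorem directly, together with its Lyapunov and state-strict companions [KCL, Ths. 13, 15 and 23]. The setting is that of [KCL]: the loop is well-posed, the total storage has class $\mathcal K$ bounds, and an auxiliary state that enters these bounds starts near zero when the loop does. The simplification comes from discarding the storage functions and auxiliary systems as early as possible. Adding the dissipation inequalities on $[0,T]$ shows that the loop is stable and that its total loss is finite. Both facts concern only the physical state, which obeys an autonomous equation. Convergence then follows by taking one limit of time shifts of a solution. The idea of using a finite integral in place of a decreasing function is that of [Byrnes and Martin, 1995]; we do not need their theorem.

Section 2 recalls dynamic dissipativity and Section 3 contains the proof. Section 4 recovers the coupling test of [KCL]. Section 5 compares the argument with earlier ones, Section 6 gives two examples concerning the hypotheses, and Section 7 concludes.

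*Notation:* We write $\mathbb R_+=[0,\infty)$ and use $\|\cdot\|$ for the Euclidean norm. A function is positive definite if it is zero at the origin and positive elsewhere. Class $\mathcal K$ consists of the continuous, strictly increasing $\alpha:\mathbb R_+\to\mathbb R_+$ with $\alpha(0)=0$, and class $\mathcal K_\infty$ of its unbounded members.

## 2 Dissipativity with Dynamic Supply Rates

The notions in this section are those of [KCL]. A system and its auxiliary system take the form

$$
\Sigma:\quad \dot x=f(x,u),\qquad y=h(x,u), \tag{1}
$$

$$
\Phi:\quad \dot z=g(z,x,u),\qquad z(0)=z_0, \tag{2}
$$

on Euclidean spaces, where $f$ and $g$ are locally Lipschitz and $h$ is continuous. State dimension zero is allowed, which covers static systems and empty auxiliary systems. An input is *admissible* if (1) has a unique solution on $\mathbb R_+$ from every initial state. For such inputs, (2) is also assumed to be solvable on $\mathbb R_+$.

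A *dynamic supply rate* is a causal time-invariant operator $\Xi$ that assigns a locally integrable real function $\Xi(u,y,\bar x)$ to signals $u,y$ and a vector parameter $\bar x$. Its complement is

$$
(-\Xi\circ\Gamma)(u,y,\bar x)=-\Xi(y,u,\bar x).
$$

**Definition 1 (Dynamic dissipativity).** Let $d(x,u,y)\ge0$ be continuous. The system $\Sigma$ is *$\Xi$-dissipative with loss $d$* if, for some auxiliary system (2) and some real-valued storage function $S(x,z)$,

$$
S(x(T),z(T))+\int_0^T d(x,u,y)\,dt\;\le\; S(x(0),z(0))+\int_0^T\Xi(u,y,\bar x)(t)\,dt \tag{3}
$$

for every $T>0$, admissible $u$, initial state $x(0)$ and parameter $\bar x$. It is *$\Xi'$-dissipative with loss $d$* if this is required only for $\bar x=x(0)$.

The variants in [KCL] correspond to the following losses, where $\gamma_1,\gamma_2$ are continuous and positive definite and $\gamma$ is of class $\mathcal K$.

| Dissipativity | Loss $d$ |
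|---|---|
| non-strict | $0$ |
| input strict | $\gamma_1(u)$ |
| output strict | $\gamma_2(y)$ |
| very strict | $\gamma_1(u)+\gamma_2(y)$ |
| state strict | $\gamma(\lVert x\rVert)$ |

The value $z_0$ is part of the auxiliary system. It may be constant or, as in [KCL, Ex. 5 and Sec. 6], depend on $x(0)$ and $\bar x$. If (3) is available for every $z_0$, we choose $z_0=0$. This costs nothing, since $z$ does not act on $x$.

## 3 Main Results on Feedback Stability

### 3.1 Definitions

**Definition 2.** The system (1) is *zero-state detectable* if $x(t)\to0$ along every trajectory on $\mathbb R_+$ with $u\equiv0$ and $y\equiv0$.

Solutions of differential equations are always taken to be maximal in forward time.

**Definition 3.** The origin of $\dot x=F(x)$ is *Lyapunov stable* if for each $\epsilon>0$ there is $\eta>0$ such that every solution with $\|x(0)\|<\eta$ satisfies $\|x(t)\|<\epsilon$ on $\mathbb R_+$. It is *asymptotically stable* if, in addition, all solutions starting in some neighbourhood of the origin converge to it. It is *globally asymptotically stable* if that neighbourhood can be the whole space.

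### 3.2 Problem Formulation and Preliminaries

Let $\Sigma_1$ and $\Sigma_2$ be systems of the form (1), connected by $u_1=w_1+y_2$ and $u_2=w_2+y_1$. Stability concerns the unforced loop $\Sigma_1\|\Sigma_2$, in which $w_1=0$ and $w_2=0$, so that

$$
u_1=y_2,\qquad u_2=y_1. \tag{4}
$$

Write $x=(x_1,x_2)$, $y=(y_1,y_2)$ and $z=(z_1,z_2)$. The following assumption is in force throughout.

**Assumption 4 (Well-posedness).** The loop has a state-space form

$$
\dot x=F(x),\qquad y=H(x)=(H_1(x),H_2(x)), \tag{5}
$$

with $H$, and hence $F$, continuous. On each interval $[0,T]$ on which a solution of (5) is defined, the signals $u_1,u_2$ are restrictions of admissible inputs.

We always take $\bar x=x_1(0)$. The auxiliary initial state is then a function of the initial state of the loop, say $z(0)=\zeta(x(0))$. Given storage functions $S_i$ and losses $d_i$, define the total storage and the total loss by

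$$
\begin{aligned}
V(x,z)&=S_1(x_1,z_1)+S_2(x_2,z_2),\\
W(x)&=d_1\big(x_1,H_2(x),H_1(x)\big)+d_2\big(x_2,H_1(x),H_2(x)\big).
\end{aligned} \tag{6}
$$

The function $W$ is continuous and nonnegative.

**Assumption 5 (Storage bounds).** Either

- (a) $v=x$; or
- (b) $v=(x,z)$, and $\zeta$ is continuous at $0$ with $\zeta(0)=0$.

For this $v$, there are $\delta\in(0,\infty]$ and class $\mathcal K$ functions $\alpha,\beta$ such that

$$
\alpha(\|v\|)\le V(x,z)\le\beta(\|v\|)\qquad\text{for all }(x,z)\text{ with }\|v\|<\delta. \tag{7}
$$

The assumption holds *globally* if $\delta=\infty$ and $\alpha,\beta$ are of class $\mathcal K_\infty$.

**Remark 6.** Cases (a) and (b) are Assumptions 12 and 14 of [KCL]. We have dropped the requirements that the $S_i$ be $C^1$ and, in case (b), that $(x,z)=0$ be an equilibrium. We have also spelled out two conventions that are tacit there.

The first is Assumption 4. The proofs in [KCL] insert the loop signals into (3) and treat the loop as a system of the form (1).

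The second is the condition on $\zeta$ in case (b). The proof of [KCL, Th. 15] sets $z(0)=0$, that of [KCL, Th. 20] starts $(x,z)$ near the origin, and $\zeta$ is linear in [KCL, Sec. 6]. Example 11 shows that the theorem would be false with no such condition.

The proofs use only two standard facts.

- *Existence and continuation.* If $F$ is continuous, then $\dot x=F(x)$ has a solution from every initial state, and every bounded solution is defined on all of $\mathbb R_+$.
- *Arzelà–Ascoli.* A uniformly bounded sequence of maps $\mathbb R_+\to\mathbb R^n$ with a common Lipschitz constant has a subsequence that converges uniformly on bounded intervals.

### 3.3 Lyapunov Stability

With zero losses, the first assertion below gives Theorems 13 and 15 of [KCL].

**Theorem 7.** *Let $\Sigma_1$ be $\Xi'$-dissipative and $\Sigma_2$ be $(-\Xi\circ\Gamma)$-dissipative, with losses $d_1$ and $d_2$, and let Assumptions 4 and 5 hold. Then $x=0$ is a Lyapunov stable equilibrium of $\Sigma_1\|\Sigma_2$. Moreover, the origin has a neighbourhood $\mathcal N$ such that every solution starting in $\mathcal N$ is bounded and satisfies*

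$$
\int_0^\infty W(x(t))\,dt<\infty. \tag{8}
$$

*If Assumption 5 holds globally, $\mathcal N$ can be the whole state space.*

**Proof.** By (4) and causality, the supply rates $\Xi(u_1,y_1,x_1(0))$ and $-\Xi(y_2,u_2,x_1(0))$ cancel along any solution. Adding the two inequalities (3) gives

$$
V(x(T),z(T))+\int_0^TW(x(t))\,dt\le V(x(0),z(0)). \tag{9}
$$

Let $0<r<\delta$ and suppose that

$$
\|v(0)\|<r,\qquad \beta(\|v(0)\|)<\alpha(r). \tag{10}
$$

If $\|v(T)\|=r$ at some time $T$, then (7) and (9) give $\alpha(r)\le\beta(\|v(0)\|)$, contrary to (10). By continuity, $\|x(t)\|\le\|v(t)\|<r$ for as long as the solution exists, and hence on $\mathbb R_+$. In particular $V(x(T),z(T))\ge0$ for all $T$, so (9) implies (8).

In both cases of Assumption 5, and for each $r$, condition (10) holds for all sufficiently small $x(0)$. This proves Lyapunov stability and provides $\mathcal N$. A solution starting at $0$ stays in every ball about $0$, so the origin is an equilibrium. If Assumption 5 holds globally, every $x(0)$ satisfies (10) for large $r$. $\square$

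### 3.4 Asymptotic Stability

The next result is the main theorem. Conditions (i)–(iv) give [KCL, Th. 20], and condition (v) gives [KCL, Th. 23].

**Theorem 8.** *Let $\Sigma_1$ be $\Xi'$-dissipative and $\Sigma_2$ be $(-\Xi\circ\Gamma)$-dissipative, where the dissipativity is*

- *(i) very strict for $\Sigma_2$; or*
- *(ii) very strict for $\Sigma_1$; or*
- *(iii) input strict for both systems; or*
- *(iv) output strict for both systems; or*
- *(v) state strict for both systems.*

*In cases (i)–(iv), let both systems be zero-state detectable. Let Assumption 4 hold, and let the corresponding storage functions satisfy Assumption 5. Then $x=0$ is an asymptotically stable equilibrium of $\Sigma_1\|\Sigma_2$. It is globally asymptotically stable if Assumption 5 holds globally.*

**Proof.** By Theorem 7, it suffices to show that a bounded solution $x$ satisfying (8) tends to $0$. Suppose instead that $\limsup_{t\to\infty}\|x(t)\|>\epsilon>0$, and take the $\eta$ that Lyapunov stability provides for this $\epsilon$. Every shift $x(s+\cdot)$ is a solution of (5), so $\|x(s)\|\ge\eta$ for all $s\ge0$.

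Both $x$ and $\dot x=F(x)$ are bounded. By Arzelà–Ascoli, a subsequence of the shifts $x(k+\cdot)$, $k=1,2,\dots$, converges uniformly on bounded intervals to a continuous function $q$, and $\|q(t)\|\ge\eta$ for all $t$. For each $T$, pass to the limit along this subsequence in

$$
x(k+T)=x(k)+\int_0^TF(x(k+t))\,dt,
\qquad
\int_0^TW(x(k+t))\,dt\le\int_k^\infty W(x(t))\,dt.
$$

The first relation shows that $q$ solves (5). The second, together with (8), shows that the continuous nonnegative function $W(q(\cdot))$ is identically zero.

In case (v), this means $q\equiv0$. In cases (i)–(iv), (4) makes $W$ the sum of a positive definite function of $y_1$ and a positive definite function of $y_2$. Along $q$ we therefore have $y_1=u_2\equiv0$ and $y_2=u_1\equiv0$, and detectability gives $q(t)\to0$. Either conclusion contradicts $\|q(t)\|\ge\eta$. $\square$

Applying Theorem 7 to $x(s+\cdot)$ does not require (9) to hold from the time $s$ with the old auxiliary state $z(s)$. The shifted solution comes with its own auxiliary trajectory, started at $\zeta(x(s))$, and the conclusion of Theorem 7 involves $x$ alone.

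## 4 Specialisation of the Main Results

Dissipativity entered the proofs only through (9). This yields the following coupling test. For supply rates that pair $(u_i,y_i)$ with its image under a causal operator, it is the $(\Psi,\Pi,\Upsilon,\Omega)$ test of [KCL, Th. 24].

**Corollary 9.** *For $i=1,2$, let $\Sigma_i$ be zero-state detectable and $\Xi_i$-dissipative, with $\Xi_i$ independent of $\bar x$, and let Assumptions 4 and 5 hold. Suppose there are $\tau,c>0$ such that*

$$
\int_0^T\big[\Xi_1(a,b)+\tau\,\Xi_2(b,a)\big](t)\,dt\le-c\int_0^T\big(\|a(t)\|^2+\|b(t)\|^2\big)\,dt
$$

*for all $T>0$ and all locally square integrable $a,b$. Then the conclusions of Theorem 8 hold.*

**Proof.** Since $V(0,0)=0$, we may add opposite constants to $S_1$ and $S_2$ so that $S_i(0,0)=0$. Setting the variables of one system to zero in (7) shows that the storage of the other is nonnegative for $\|v\|<\delta$. On that set, $S_1+\tau S_2$ therefore lies between $\min(1,\tau)V$ and $\max(1,\tau)V$, so it also satisfies Assumption 5.

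Adding the dissipation inequalities with weights $1$ and $\tau$ gives (9) for this storage, with $W(x)=c\|H(x)\|^2$. The proofs of Theorems 7 and 8 now apply unchanged. $\square$

## 5 Relations with Earlier Proofs

The only earlier proof of Theorem 8 that we know of is the one in [KCL]. Inequality (9) appears there too, but is then differentiated. In case (a), the argument passes through an open-loop result [KCL, Lem. 17]. That lemma uses a partial-convergence theorem [Haddad and Chellaboina, 2008, Th. 4.2] and the invariance of positive limit sets [Khalil, 2002, Lem. 4.1]. In case (b), Lyapunov's theorem and LaSalle's principle are applied to the joint state $(x,z)$. The Lyapunov and state-strict theorems receive three further proofs.

Section 3 uses none of those results and treats (a) and (b) together. It also avoids showing that $V$ is nonincreasing, which can fail when $z_0$ is prescribed (Example 10).

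The individual ideas are classical, and the contribution here is the short route that they give to the theorems of [KCL].

1. Adding storage functions is due to [Willems, 1972], and the estimate following (10) is Lyapunov's. Estimates taken from the initial time only are familiar from the dissipativity approach to integral quadratic constraints [Scherer, 2022].
2. Invariance principles based on a finite integral are due to [Byrnes and Martin, 1995] and, without uniqueness of solutions, to [Ryan, 1998]. Such a principle would place the limit set inside $\{W=0\}$, after which one would still have to reach the origin. Theorem 8 needs only a single limit trajectory, so limit sets and invariant sets do not appear.
3. Combining limit trajectories with observability or detectability is also well established; see [Artstein, 1982; Balan, 2005; Sanfelice et al., 2007]. In particular, [Balan, 2005] applies Arzelà–Ascoli to time shifts and then uses stability to obtain convergence, assuming a nonincreasing $C^1$ Lyapunov function.

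## 6 Two Examples

In both examples all variables are scalar, $\Xi=0$, and $y_i=x_i$ for $i=1,2$. Both systems are thus zero-state detectable.

**Example 10 (The storage may increase).** Let

$$
\dot x_i=-x_i,\qquad \dot z_i=1,\qquad z_i(0)=0,\qquad S_i=(2+\cos10z_i)\,x_i^2 .
$$

Both systems are output strictly dissipative, because

$$
S_i(x_i(T),z_i(T))+\int_0^Ty_i^2\,dt
\le\Big(3e^{-2T}+\tfrac12(1-e^{-2T})\Big)x_i(0)^2
\le3x_i(0)^2=S_i(x_i(0),0).
$$

Since $\|x\|^2\le V\le3\|x\|^2$, Assumption 5(a) holds globally and Theorem 8(iv) applies. However,

$$
\dot V=-(4+2\cos10t+10\sin10t)\,\|x(t)\|^2,
$$

which equals $6\|x(t)\|^2$ at $t=3\pi/20$.

**Example 11 (The condition on $\zeta$ is needed).** Let

$$
\dot x_i=x_i,\qquad \dot z_i=0,\qquad z_i(0)=1,\qquad S_i=x_i^2+z_i^2-2x_i^2z_i^2 .
$$

Along trajectories, $S_i=1-x_i^2$ and $\dot S_i=-2y_i^2$, so both systems are output strictly dissipative. With $v=(x,z)$, the point $v=0$ is an equilibrium, and $\tfrac12\|v\|^2\le V\le\|v\|^2$ for $\|v\|<1$. Every hypothesis of Theorem 8(iv) under Assumption 5(b) holds except $\zeta(0)=0$, yet $x=0$ is unstable.

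## 7 Conclusion

Under the well-posedness and storage assumptions of [KCL], its four feedback stability theorems follow from the summed dissipation inequality on $[0,T]$ and one compactness argument. The inequality gives stability and a finite total loss. A solution that failed to converge would then produce a lossless trajectory bounded away from the origin, which the strictness and detectability conditions exclude.

## References

Artstein, Z. (1982). Stability, observability and invariance. *J. Differential Equations*, 44:224–248.

Balan, R. (2005). An extension of Barbashin-Krasovski-LaSalle theorem to a class of nonautonomous systems. arXiv:math/0506459.

Byrnes, C. I. and Martin, C. F. (1995). An integral-invariance principle for nonlinear systems. *IEEE Trans. Autom. Contr.*, 40(6):983–994.

Chellaboina, V., Haddad, W. M., and Kamath, A. (2005). Dynamic dissipativity theory for stability of nonlinear feedback dynamical systems. In *Proc. 44th IEEE Conf. Decision and Control*, pages 4748–4753.

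Haddad, W. M. and Chellaboina, V. (2008). *Nonlinear Dynamical Systems and Control: A Lyapunov-Based Approach*. Princeton University Press.

Hill, D. J. and Moylan, P. J. (1977). Stability results for nonlinear feedback systems. *Automatica*, 13(4):377–382.

Khalil, H. K. (2002). *Nonlinear Systems*. Prentice Hall, 3rd edition.

[KCL] Khong, S. Z., Chen, C., and Lanzon, A. (2025). Feedback stability analysis via dissipativity with dynamic supply rates. *Automatica*, 172:112000. Statement numbers refer to arXiv:2209.08322.

Repášová, M. and van Waarde, H. J. (2026). A generalized stability theorem for interconnections of dissipative behaviors. arXiv:2609.15765.

Ryan, E. P. (1998). An integral invariance principle for differential inclusions with applications in adaptive control. *SIAM J. Control Optim.*, 36(3):960–980.

Sanfelice, R. G., Goebel, R., and Teel, A. R. (2007). Invariance principles for hybrid systems with connections to detectability and asymptotic stability. *IEEE Trans. Autom. Contr.*, 52(12):2282–2297.

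Scherer, C. W. (2022). Dissipativity and integral quadratic constraints: Tailored computational robustness tests for complex interconnections. *IEEE Control Systems Magazine*, 42(3):115–139.

van der Schaft, A. (2017). *$L_2$-Gain and Passivity Techniques in Nonlinear Control*. Springer, 3rd edition.

Willems, J. C. (1972). Dissipative dynamical systems part I: General theory. *Arch. Rational Mechanics Analysis*, 45(5):321–351.

Willems, J. C. and Trentelman, H. L. (1998). On quadratic differential forms. *SIAM J. Control Optim.*, 36(5):1703–1749.
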